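\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Computing the Canonical Form of a Generalized P-matrix: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Morris's theorem that the optimally scaled canonical form of a generalized P-matrix can be found in strongly polynomial time when the optimal discount factor is a constant less than one.
\end{abstract}

\section{Introduction}
Let $A$ be a real $m\times n$ matrix whose columns are divided into $m$ nonempty blocks. Let $J$ be the matrix of the same shape in which each column of block $j$ is the $j$th unit vector. A discounted Markov decision problem has a constraint matrix $A=J-\gamma P$, where $P\ge0$ has column sums at most one and $0\le\gamma<1$. Ye \cite{Ye} showed that, for fixed $\gamma$, both the simplex method with Dantzig's rule and policy iteration solve such problems in strongly polynomial time. The bound for policy iteration was sharpened by Hansen, Miltersen and Zwick \cite{HMZ}, and again by Scherrer \cite{Sch} and by Akian and Gaubert \cite{AG}.

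Row operations can conceal this structure. Morris \cite{M} introduced a linear program $LP(A)$ that recovers it with $1-\gamma$ as large as possible. His main result, Theorem 3 of \cite{M}, says that $LP(A)$ has a strongly polynomial algorithm when its optimal value is a positive constant. The solution produced also brings $A$ to a canonical form that goes back to Morris and Lawrence \cite{ML}. Klaus \cite{K} discusses the result as a way of finding witnesses for hidden K-matrices. We know of no proof other than Morris's.

That proof first finds the canonical form and then scales its rows. Each row comes from an auxiliary matrix with $m-1$ rows, by way of the complementarity theory of Cottle and Dantzig \cite{CD}. Elimination arguments show that each auxiliary matrix again conceals a Markov decision problem, with a discount factor that is no larger. Optimality takes two dual constructions. One solves a scaling LP, and the other lifts its dual solution to the dual of $LP(A)$ through $m$ further linear systems. The iteration bounds are quoted from \cite{Ye} and \cite{HMZ}.

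We keep Morris's two steps, including his use of a constant cost vector to find the scaling. We obtain the rows of the canonical form from $A$ itself, taking the rows of $J$ as costs. (According to \cite{M}, the existence proof in \cite{ML} also worked with $m$ rows.) The resulting matrix $Y$ satisfies $YX^{-1}\ge I$ for every feasible $X$ of positive value, and a geometric series turns this inequality into optimality. The auxiliary matrices, the complementarity theory, the scaling LP and both dual programs are no longer needed. We also prove the iteration bound, so the only result quoted is that Gaussian elimination is strongly polynomial.

Section 2 fixes notation and defines the canonical form. Section 3 states $LP(A)$ and recalls policy iteration. Section 4 gives the algorithm and proves it correct; the new argument is Proposition \ref{compare}. Section 5 counts the operations and concludes with the theorem.

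\section{The P-property and the canonical form}
Vectors are rows, $\one$ is a vector of ones of the appropriate length, and inequalities hold entrywise. The norm $\|M\|$ of a matrix is its largest column sum of absolute values. This norm is submultiplicative, and for a vector it is the largest absolute value of an entry.

Column $k$ of block $j$ has index $(j,k)$, and $M_{ijk}$ is the entry of $M$ in that column and row $i$. A {\it policy} $\sigma$ chooses one column from each block. For a matrix or vector $M$ with $n$ columns, $M_\sigma$ consists of the chosen columns, in the order of their blocks. In particular $J_\sigma=I$. The matrix $A$ has the {\it P-property} if the numbers $\det A_\sigma$ are all positive or all negative.

For an $m\times m$ matrix $X$, the product $XA$ is a {\it complementary Z-form} of $A$ if
\begin{enumerate}
\item[(Z1)] $(XA)_{jjk}>0$ for all $j,k$;
\item[(Z2)] $(XA)_{ijk}\le0$ for all $i\ne j$ and all $k$;
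\item[(Z3)] for all $i\neq j$, equality holds in (Z2) for some $k$.
\end{enumerate}
This is the canonical form of \cite{ML} and \cite{M}. We do not assume that it exists or is unique. For the matrices covered by the theorem, both facts will come out of the algorithm.

\section{Markov decision problems}
The program $LP(A)$ has as variables an $m\times m$ matrix $X$ and a scalar $d$:
$$\text{maximize } d\quad\text{subject to}\quad XA\le J,\qquad \one XA\ge d\one .$$
The pair $(0,0)$ is feasible, and $\one J=\one$ forces $d\le1$. {\it From now on we assume that the optimal value $d^*$ is positive.}

\begin{lemma}\label{series}
Let $(X,d)$ be feasible with $d>0$, and put $B=XA$. For every policy $\sigma$, the matrices $X$ and $A_\sigma$ are invertible, and
$$\|I-B_\sigma\|\le1-d,\qquad B_\sigma^{-1}\ge I,\qquad \|B_\sigma^{-1}\|\le 1/d .$$
\end{lemma}

\begin{proof}
The constraints say that $Q=I-B_\sigma$ is nonnegative with column sums at most $1-d$. Hence $B_\sigma=XA_\sigma$ has the inverse $I+Q+Q^2+\cdots$, and the bounds follow.
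\end{proof}

The P-property need not be assumed separately. Indeed, $I-tQ$ is invertible for $0\le t\le1$, so $\det(XA_\sigma)>0$ for every $\sigma$.

Given a cost vector $c\in\mathbb{R}^n$, we say that $v\in\mathbb{R}^m$ {\it solves} $(A,c)$ if
$$vA\le c\qquad\text{and}\qquad vA_\sigma=c_\sigma\ \text{ for some policy }\sigma .$$
Howard's {\it policy iteration} \cite{H} starts from any policy $\sigma$ and computes
$$v=c_\sigma A_\sigma^{-1},\qquad r=c-vA .$$
If $r\ge0$, it returns $v$. Otherwise it repeats with the policy $\sigma'$ that chooses a smallest entry of $r$ in each block, taking the first in case of a tie.

Replacing $A$ by $XA$, with $X$ invertible, replaces every solution and every iterate $v$ by $vX^{-1}$. It changes neither the vectors $r$ nor the policies visited. Given a feasible $(X,d)$ with $d>0$, we may therefore make this replacement in a proof, after which the bounds of Lemma \ref{series} hold for $A$ itself. We call this {\it normalizing by} $(X,d)$. The algorithm never needs to know $X$ or $d$.

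\begin{proposition}\label{solve}
For every $c$, policy iteration stops and returns the unique solution of $(A,c)$.
\end{proposition}

\begin{proof}
The argument is the classical one. Normalize by any feasible $(X,d)$ with $d>0$. Consider a step from $\sigma,v$ to $\sigma',v'$. Since $r_\sigma=0$ and $r$ has a negative entry, $r_{\sigma'}$ is nonpositive and nonzero. By Lemma \ref{series},
\begin{equation}\label{descent}
v'-v=r_{\sigma'}A_{\sigma'}^{-1}\le r_{\sigma'} .
\end{equation}
Thus the sum of the entries of $v$ strictly decreases, no policy recurs, and the method stops at a solution. If $v$ and $w$ are solutions and $wA_\tau=c_\tau$, then $(w-v)A_\tau\ge0$, so $w\ge v$ by Lemma \ref{series}. By symmetry $w=v$.
\end{proof}

\section{The two steps}
The algorithm runs policy iteration $m+1$ times, always on the given matrix $A$.

\medskip\noindent
{\bf Step 1.} Form the $m\times m$ matrix $Y$ whose row $i$ solves $(A,J_i)$, where $J_i$ is row $i$ of $J$.

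\smallskip\noindent
{\bf Step 2.} Let $-u$ be the solution of $(A,-\one)$. Put $s=uY^{-1}$ and return
$$d_0=1/\|s\|,\qquad X_0=d_0\diag(s)\,Y .$$

By construction, $YA\le J$ and $uA\ge\one$. The next proposition shows both that Step 2 makes sense and that no feasible value exceeds $d_0$.

\begin{proposition}\label{compare}
The matrix $Y$ is invertible, and $\one\le s\le d^{-1}\one$ for every feasible $(X,d)$ with $d>0$.
\end{proposition}

\begin{proof}
Normalize by $(X,d)$. This multiplies both $Y$ and $u$ on the right by $X^{-1}$, so it affects neither the invertibility of $Y$ nor the vector $s$. Since $J_\sigma=I$, row $i$ of $Y$ is row $i$ of $A_\sigma^{-1}$ for some policy $\sigma$ depending on $i$. Lemma \ref{series} therefore gives $Y\ge I$.

Choose a policy $\tau$ with $uA_\tau=\one$, and write $C=A_\tau$. The matrix $R=I-YC$ is nonnegative because $YA\le J$, and
$$C^{-1}=Y+RC^{-1}\ge I+RC^{-1}.$$
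Substituting this inequality into itself and using $C^{-1}\ge0$, we get $C^{-1}\ge I+R+\cdots+R^t$ for every $t$. Hence the nonnegative series $\sum_t R^t$ converges, and its sum is the inverse of $I-R=YC$. So $Y$ is invertible and
\begin{equation}\label{sandwich}
I\le (YC)^{-1}\le C^{-1}.
\end{equation}
Now take column sums. Those of the middle matrix form the vector $\one C^{-1}Y^{-1}=uY^{-1}=s$, and those of $C^{-1}$ are at most $1/d$ by Lemma \ref{series}.
\end{proof}

Bounding the partial sums of a nonnegative series in this way is a standard device in the theory of K-matrices and regular splittings; see \cite{V}.

\begin{proposition}\label{correct}
The pair $(X_0,d_0)$ is optimal for $LP(A)$. The matrix $X_0A$ is a complementary Z-form of $A$, and this property determines $X_0$ up to positive scaling of its rows.
\end{proposition}

\begin{proof}
Since $0<d_0s_i\le1$ for all $i$, we have
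$$X_0A\le d_0\diag(s)J\le J,\qquad \one X_0A=d_0\,uA\ge d_0\one .$$
Thus $(X_0,d_0)$ is feasible. It is optimal because Proposition \ref{compare} gives $d^*\le d_0$.

Step 1 gives (Z2) and (Z3) for $YA$. It follows that $1\le(sYA)_{jk}\le s_j(YA)_{jjk}$, which is (Z1). Positive row scaling preserves all three conditions, so they hold for $X_0A$.

Finally, let $XA$ be any complementary Z-form. Row $i$ of $X$, divided by $\max_k(XA)_{iik}>0$, solves $(A,J_i)$. By Proposition \ref{solve} it equals row $i$ of $Y$.
\end{proof}

\begin{example}
For the matrix $A$ of \cite[Example 1]{M}, Step 1 produces the following $Y$:
$$A=\left[\begin{array}{rr|rr|rr}
4&4&-1&-3&-2&-1\\
-2&-1&4&4&-1&-1\\
-1&-2&-1&0&4&4
\end{array}\right],\quad
Y=\left[\begin{array}{ccc}
1/3&1/9&1/9\\
2/15&14/45&1/9\\
4/33&1/11&10/33
\end{array}\right].$$
The smallest column sum in each block of $A$ is $1$, so $u=\one$. Then $s=(47/33,\,70/33,\,2)$ and $d_0=33/70$, in agreement with \cite{M}.
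\end{example}

\section{Complexity}
It remains to bound the length of a run of policy iteration. The argument below is not new. It is the form that Scherrer \cite[Section 7]{Sch} and Akian and Gaubert \cite{AG} gave to the arguments of \cite{Ye} and \cite{HMZ}. Put
$$L=1+\left\lfloor\frac1{d^*}\ln\frac1{d^*}\right\rfloor,\qquad\text{so that}\qquad (1-d^*)^L\le e^{-d^*L}<d^* .$$

\begin{proposition}\label{count}
For every $c$, policy iteration changes its policy at most $(n-m)L$ times.
\end{proposition}

\begin{proof}
Normalize by an optimal solution of $LP(A)$. Let the run have policies $\sigma_0,\ldots,\sigma_T=\tau$ and vectors $v_0,\ldots,v_T$. Replacing $c$ by $c-v_TA$ subtracts $v_T$ from every $v_t$ and leaves every $r$ unchanged. So we may assume that $c\ge0$ and $c_\tau=0$. Lemma \ref{series} then gives
$$0\le c_{\sigma_t}\le v_t,\qquad \|v_t\|\le\|c_{\sigma_t}\|/d^* .$$
For $t<T$ we have $c_{\sigma_t}\ne0$, since otherwise $r=c\ge0$ and the run would stop. The choice of $\sigma'$ gives $r_{\sigma'}\le r_\tau$, so \eqref{descent} yields
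$$0\le v_{t+1}\le v_t+(c-v_tA)_\tau=v_t(I-A_\tau).$$
Hence $\|v_{t+1}\|\le(1-d^*)\|v_t\|$. Whenever $t+L\le T$, it follows that
$$\|c_{\sigma_{t+L}}\|\le\|v_{t+L}\|\le\frac{(1-d^*)^L}{d^*}\,\|c_{\sigma_t}\|<\|c_{\sigma_t}\| .$$
The numbers $\|c_{\sigma_t}\|$ with $t=0,L,2L,\ldots$ and $t<T$ are therefore distinct positive entries of $c$. As $c_\tau=0$, there are at most $n-m$ of them. Thus $T\le(n-m)L$.
\end{proof}

\begin{theorem}[Morris]
Suppose that $LP(A)$ has optimal value $d^*>0$. Given only $A$, Steps 1 and 2 find an optimal solution $(X_0,d^*)$ for which $X_0A$ is the complementary Z-form of $A$, using
$$O\left(m^2n\,(m^2+n)\left(1+\frac1{d^*}\ln\frac1{d^*}\right)\right)$$
arithmetic operations and comparisons. For rational $A$, all numbers computed have length polynomial in that of $A$. In particular, the algorithm is strongly polynomial when $d^*$ is a positive constant, or is bounded below by one.
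\end{theorem}

\begin{proof}
Correctness is Proposition \ref{correct}. By Proposition \ref{count}, the $m+1$ runs examine at most $(m+1)nL$ policies in all. Each policy requires one $m\times m$ linear system and $O(mn)$ further operations. Step 2 ends with one more system, $sY=u$, and a row scaling.

Gaussian elimination solves a nonsingular $m\times m$ system in $O(m^3)$ operations. For rational data, the numbers it uses have length polynomial in that of the system \cite{E}. This gives the operation count. Lengths do not accumulate during a run, because $v$ and $r$ are computed afresh from $A$, the current policy and a cost vector with entries in $\{0,\pm1\}$. In particular, the data $Y$ and $u$ of the last system have polynomial length.
\end{proof}

As in \cite{M}, every block of $X_0A$ has a column with sum exactly $d^*$, since $uA$ has an entry $1$ in every block. The proof also explains why the canonical form is the right matrix to scale. The derivation of \eqref{sandwich} applies to any policy, and in the original coordinates it says that
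$$(YA_\sigma)^{-1}\le(XA_\sigma)^{-1}$$
for every $\sigma$ and every feasible $(X,d)$ with $d>0$. Taking $X=X_0$, and recalling that $s=\one(YA_\tau)^{-1}$ has norm $1/d^*$, we obtain the formula $1/d^*=\max_\sigma\|(YA_\sigma)^{-1}\|$.

\end{document}
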